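# A Short Convergence Proof for Dynamic Sensor Subset Selection with an Unknown Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-limited sensor networks must decide which sensors to activate while still learning the process they observe. Chattopadhyay and Mitra proposed an algorithm for tracking an i.i.d. process with an unknown parameter, and analyzed it by ordinary differential equation (ODE) methods on four timescales. A short, self-contained proof of their convergence theorem is given here. All three recursions of the algorithm are treated as projected gradient descents, and one elementary lemma is applied to each in turn. The hypotheses are the original smoothness, stability and feasibility assumptions, together with conditions that the original proof uses implicitly: a convex parameter set, a large enough truncation level, continuity of the mean error in the parameter, and bounded second moments. An example shows that some moment condition is necessary. No separation of timescales is needed, and the limiting parameter is the true one. Under analogous conditions, the method also covers the distributed algorithm.

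**Index Terms:** Sensor subset selection, Gibbs sampling, stochastic approximation, Moreau envelope.

## I. Introduction

Activating more sensors improves an estimate, but costs energy and bandwidth. When the law of the observed process is unknown, the network must learn that law, the error of each sensor subset, and the right price of an activation, all at once. The algorithm of Chattopadhyay and Mitra [1] does this with three stochastic approximation recursions that drive a Gibbs sampler. Their main result [1, Theorem 5] says that the recursions converge almost surely and that the sampler approaches the corresponding Gibbs distribution.

We prove this result directly, starting from the observation that the algorithm is triangular. The parameter estimate does not depend on the other iterates, and the error estimates depend only on the parameter estimate and the data. Hence the limits can be taken one after another, and no iterate has to track a moving equilibrium. The only feedback loop, between the price and the sampler, is handled by conditioning a fixed number of slots into the past.

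### A. Related Literature

Two lines of work are relevant: (i) multi-timescale and projected stochastic approximation, and (ii) direct analyses of projected stochastic gradient descent.

The proof in [1] belongs to the first. It proceeds from the fastest timescale to the slowest. It invokes the ODE convergence theorem, its projected version and the two-timescale tracking lemma from [3, Chapters 2, 5 and 6], as well as Spall's theorem [4] on simultaneous perturbation stochastic approximation (SPSA). The later version [2] retains the separation of timescales. We know of no proof of the theorem by other authors. Recent general results treat projections [5], two timescales with Markov noise [6], [7], and two timescales by martingale methods [8]. We use none of these theorems.

Our tools come from the second line. The Moreau envelope as a Lyapunov function, and the one-step inequality (9), are due to Davis and Drusvyatskiy [9]. The closest work is that of Alacaoglu and Lyu [10], who combine the envelope with conditioning on the distant past, a device also used in [11]. Their Theorem 3.1 assumes a fixed target distribution and summable weighted mixing errors, and their Theorem 3.8 assumes a Lipschitz solution of a Poisson equation. Our Lemma 1 is a variant of their argument with a fixed lag and a bias that only has to become small. This matters here, because the weighted SPSA bias need not be summable.

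Lemma 2 is a conditional form of the diminishing adaptation argument of Roberts and Rosenthal [12]. Reading a price update as descent on a log-partition function is familiar from adaptive carrier-sense multiple access [13].

### B. Our Contribution

1. We prove [1, Theorem 5], with its implicit regularity and moment conditions stated in Section III-A, by three applications of one lemma. That lemma handles the projection, the SPSA bias and the Markov noise together. Its proof uses no interpolated trajectories, limiting ODE or Poisson equation. The only nontrivial result imported is the martingale convergence theorem.
2. The timescale conditions of [1] and the Lipschitz continuity of the optimal multiplier are dropped. We also note that the stability assumption of [1] forces the limit to be the true parameter.
3. Under analogous conditions, the same lemmas give the distributed result [1, Theorem 6].

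### C. Organization

Section II recalls the model and the algorithm. Section III states the assumptions, two lemmas and the main result. Section IV treats distributed tracking, and Section V concludes. Appendices A–C contain the entire proof of the main result. Appendix D proves the distributed version, and Appendix E discusses the assumptions.

## II. System Model

### A. Network, data and sensing model

The process $\{X(t)\}_{t\ge0}$ is i.i.d. with law $p_{\theta_0}$, where $\theta_0$ is an unknown interior point of a compact set $\Theta\subset\mathbb R^d$. Sensor $k\in\{1,\dots,N\}$ can observe $z_k(t)=H_kX(t)+v_k(t)$. The Gaussian noises $v_k(t)$ are independent across $k$ and i.i.d. across $t$.

Let $Z(t)=(z_1(t),\dots,z_N(t))$, whether or not every sensor is read. Its density under parameter $\theta$ is $p(\cdot|\theta)$, and $Z$ denotes a copy drawn under $\theta_0$.

A configuration $B\in\mathcal B=\{0,1\}^N$ marks the active sensors, and $z_B$ denotes their observations. For a given estimator $\mu_2$, define

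$$Y_B(\theta,z)=\mathbb E_\theta\big[\|X-\mu_2(B;z_B;\theta)\|^2\,\big|\,Z_B=z_B\big],$$

$$f_\theta(B)=\mathbb E\,Y_B(\theta,Z),\qquad g(\theta)=\mathbb E\log p(Z|\theta).$$

Thus $f_{\theta_0}(B)$ is the true mean squared error under $B$. The aim is a small error with at most $\bar N$ active sensors on average.

### B. Gibbs sampling

Fix $\beta>0$. For an energy $h:\mathcal B\to\mathbb R$, let $\pi_h(B)\propto e^{-\beta h(B)}$. A Gibbs move picks a uniformly random coordinate and resamples it from $\pi_h$, given the other coordinates. Each slot contains a fixed positive number of moves, and $P_h$ is the transition matrix of one slot.

Three facts follow from the definition:

- $P_h$ is continuous in $h$.
- $\pi_hP_h=\pi_h$.
- $P_h(B,B')>0$ whenever $B$ and $B'$ differ in at most one coordinate. Hence all entries of $P_h^N$ are positive.

### C. The algorithm

Fix $A_0>0$ and an integer $T\ge1$. We write $[\cdot]_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$, and $[\cdot]_0^{A_0}$ when $\mathcal C=[0,A_0]$. The estimates $\theta(t)$ and $f^{(t)}$ change only in the *learning slots* $t_n=(n-1)T$, $n\ge1$. Put $\theta_n=\theta(t_n)$ and $f_n=f^{(t_n)}$.

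**Algorithm 1** ([1, Algorithm 4]). Start from arbitrary values.

1. In every slot $t$, draw $B(t)$ from $P_{h^{(t)}}(B(t-1),\cdot)$. Here $h^{(t)}(B)=f^{(s)}(B)+\lambda(s)\|B\|_1$, where $s\in[t-T,t]$ is the slot in which the energies were last refreshed. Then set
$$\lambda(t+1)=\big[\lambda(t)+b(t)(\|B(t)\|_1-\bar N)\big]_0^{A_0}.\tag{1}$$

2. In slot $t_n$, also read all sensors and draw an independent uniform $\Delta_n\in\{-1,1\}^d$. With $\ell_n^\pm=\log p(Z(t_n)\,|\,\theta_n\pm d(n)\Delta_n)$, set
$$\theta_{n+1}=\Big[\theta_n+c(n)\,\frac{\ell_n^+-\ell_n^-}{2d(n)}\,\Delta_n\Big]_\Theta,\tag{2}$$
$$f_{n+1}(B)=\big[f_n(B)+a(n)\big(Y_B(\theta_n,Z(t_n))-f_n(B)\big)\big]_0^{A_0},\quad B\in\mathcal B.\tag{3}$$

The sequences $a,b,c\ge0$ and $d>0$ are deterministic, not necessarily monotone, and satisfy

$$\sum a(n)=\sum b(n)=\sum c(n)=\infty,\quad \sum\Big(a^2(n)+b^2(n)+\frac{c^2(n)}{d^2(n)}\Big)<\infty,\quad d(n)\to0.\tag{4}$$

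The further conditions $b(t)/a(t)\to0$ and $c(\lfloor t/T\rfloor)/b(t)\to0$ of [1] are not imposed.

Each iterate lies in its projection set after one update, so we may assume that it starts there. Let $\mathcal F_t$ be the history before slot $t$. It determines $B(t-1)$, $\lambda(t)$, $\theta(t)$, $f^{(t)}$ and $h^{(t)}$.

## III. Centralized Tracking with Unknown $\theta_0$

### A. List of assumptions

**Assumption 1** ([1, Assumptions 2 and 3]). The estimator $\mu_2$ is known. Both $p_\theta$ and $\mu_2$ are Lipschitz in $\theta$, in a sense that makes each $f_\theta(B)$ continuous in $\theta$.

**Remark 1.** No metric is specified in [1], whose proof takes this assumption to imply that $f_\theta(B)$ is Lipschitz. We use only continuity. Appendix E derives it for a concrete metric.

**Assumption 2** ([1, Assumption 5]). The gradient $\nabla g$ is Lipschitz on a convex set containing $\Theta$ and the perturbed points in (2). The equation
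$$\dot\theta=\lim_{\delta\downarrow0}\frac{[\theta+\delta\nabla g(\theta)]_\Theta-\theta}{\delta}$$
has a globally asymptotically stable equilibrium $\theta^*$.

Put $f^*=f_{\theta^*}$ and $h_\lambda(B)=f^*(B)+\lambda\|B\|_1$. We abbreviate $\pi_{h_\lambda}$ and $P_{h_\lambda}$ to $\pi_\lambda$ and $P_\lambda$.

**Assumption 3** ([1, Assumption 4], at $\theta^*$ only). There is a multiplier $\lambda^*\in[0,A_0)$ for the constraint. That is, either $\mathbb E_{\pi_{\lambda^*}}\|B\|_1=\bar N$, or $\lambda^*=0$ and $\mathbb E_{\pi_0}\|B\|_1\le\bar N$.

**Assumption 4** (implicit in [1]).

- (a) The set $\Theta$ is convex, and $A_0\ge\max_Bf^*(B)$.
- (b) The second moments of $\ell_n^\pm$ and of $Y_B(\theta_n,Z(t_n))$ are bounded in $n$.

**Remark 2.** Convexity is what makes the projection in (2) single-valued, and [1] asks for $A_0$ to be sufficiently large. Part (b) follows from the noise hypotheses of [4, Proposition 1] and [3, Chapter 2, Theorem 2], which the proof in [1] applies to (2) and (3). It cannot simply be deleted: Appendix E gives an example in which every assumption listed in [1] holds but $f^{(t)}$ does not converge to $f^*$.

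### B. Two lemmas

Let $\mathcal C$ be a compact convex subset of a Euclidean space, and let $U$ have a Lipschitz gradient on $\mathcal C$. Call $x\in\mathcal C$ *stationary* if $\langle\nabla U(x),y-x\rangle\ge0$ for all $y\in\mathcal C$. Every minimizer of $U$ over $\mathcal C$ is stationary.

**Lemma 1.** *Suppose that $x^*$ is the only stationary point. Let*
$$x_{n+1}=[x_n+\gamma_nG_n]_{\mathcal C},$$
*where, for a filtration $\{\mathcal G_n\}$, $x_n\in\mathcal C$ is $\mathcal G_n$-measurable and $G_n$ is $\mathcal G_{n+1}$-measurable and square integrable. Let the deterministic steps $\gamma_n\ge0$ satisfy*
$$\gamma_n\to0,\qquad\sum\gamma_n=\infty,\qquad\sum\gamma_n^2\,\mathbb E\|G_n\|^2<\infty.\tag{5}$$
*Suppose that for every $\varepsilon>0$ there is a deterministic integer $m\ge0$ such that*
$$\limsup_{n\to\infty}\big\|\mathbb E[G_n|\mathcal G_{n-m}]+\nabla U(x_n)\big\|\le\varepsilon\quad\text{a.s.}\tag{6}$$
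*Then $x_n\to x^*$ almost surely.*

*Proof:* Given in Appendix A. ∎

The next lemma supplies (6) for the multiplier.

**Lemma 2.** *Let $B(t)$ and $\lambda(t)$ follow Step 1 of Algorithm 1, with $b(t)\to0$ and with any adapted sequence $f^{(t)}$ that converges almost surely to $f^*$. For every $\varepsilon>0$ there is a deterministic integer $m$ such that*
$$\limsup_{t\to\infty}\big\|\mathbb P(B(t)=\cdot\,|\mathcal F_{t-m})-\pi_{\lambda(t)}\big\|_1\le\varepsilon\quad\text{a.s.}$$

*Proof:* Given in Appendix B. ∎

### C. The main result

**Theorem 1.** *Under (4) and Assumptions 1–4, Algorithm 1 satisfies, almost surely,*
$$\theta(t)\to\theta^*,\qquad f^{(t)}(B)\to f^*(B)\ \text{ for all }B\in\mathcal B,\qquad\lambda(t)\to\lambda^*.$$
*The law of $B(t)$ converges to $\pi_{\lambda^*}$. For every initial distribution $\sigma$, the random vector $\sigma P_{h^{(0)}}\cdots P_{h^{(t)}}$ also converges to $\pi_{\lambda^*}$ almost surely. Moreover, $\theta^*=\theta_0$.*

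*Proof:* Appendix C applies Lemma 1 to the rows of the following table, in order. ∎

| Iterate | Set $\mathcal C$ | Function $U$ | Lag $m$ |
|---|---|---|---|
| $\theta_n$ | $\Theta$ | $-g(\theta)$ | $0$ |
| $f_n(B)$ | $[0,A_0]$ | $\frac12(x-f^*(B))^2$ | $0$ |
| $\lambda(t)$ | $[0,A_0]$ | $\bar N\lambda+\beta^{-1}\log\sum_Be^{-\beta h_\lambda(B)}$ | from Lemma 2 |

**Remark 3.** In [1], the equality $\theta^*=\theta_0$ appears as a favorable special case and as a numerical observation. It is a consequence of Assumption 2 and of the link between $g$ and the Kullback–Leibler divergence noted in [2]. Thus $f^*$ is the true mean squared error.

## IV. Distributed Tracking of the i.i.d. Process

In [1, Algorithm 5], all sensors run Step 1 with a common seed, and (2) is unchanged. Sensor $k$ outputs $\sum_jK(k,j)\bar X^{(j)}$, where the local estimates $\bar X^{(j)}$ are known functions of $(B,z_B,\theta)$. We identify the gain matrix $K$ with the vector of its adjustable entries, and put

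$$Y_B(K,\theta,z)=\frac1N\sum_k\mathbb E_\theta\Big[\big\|X-\textstyle\sum_jK(k,j)\bar X^{(j)}\big\|^2\,\Big|\,Z_B=z_B\Big].$$

Both this and $F_B(K,\theta)=\mathbb E\,Y_B(K,\theta,Z)$ are convex quadratic polynomials in $K$.

Each configuration has its own gain $K_B^{(t)}$. Recursion (3) now uses $Y_B(K_B^{(t_n)},\theta_n,Z(t_n))$ and is not projected. In the $n$-th learning slot with $B(t)=B$, the algorithm draws an independent vector $\Gamma$ of uniform signs and sets

$$K_B^{(t+1)}=\Big[K_B^{(t)}-b(n)\frac{Y^+-Y^-}{2d(n)}\Gamma\Big]_{-A_0}^{A_0},\qquad Y^\pm=Y_B\big(K_B^{(t)}\pm d(n)\Gamma,\theta(t),Z(t)\big).$$

The projection acts entrywise.

**Assumption 5** ([1, Assumption 6] at $\theta^*$, with the analogues of Assumptions 1 and 4). For every $B$ and $K$, the function $F_B(K,\cdot)$ is continuous and $\sup_{\theta\in\Theta}\mathbb E\,Y_B(K,\theta,Z)^2<\infty$. The equation $\dot K=-\nabla_KF_B(K,\theta^*)$ has a globally asymptotically stable equilibrium $K_B^*$ with entries in $[-A_0,A_0]$.

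**Theorem 2.** *Put $f^*(B)=F_B(K_B^*,\theta^*)$. Suppose that (4), $\sum b^2(n)/d^2(n)<\infty$ and Assumptions 2, 3 and 5 hold, that $\Theta$ is convex, and that the $\ell_n^\pm$ have bounded second moments. Then the distributed algorithm satisfies the conclusions of Theorem 1, and $K_B^{(t)}\to K_B^*$ almost surely for every $B$.*

*Proof:* Given in Appendix D. ∎

## V. Conclusions

Under the assumptions of Section III-A, the convergence of the algorithm of [1] follows from one lemma on projected gradient descent and one mixing estimate for a finite chain. Taking the recursions in the order in which they depend on one another removes the need to separate their timescales. The argument gives no rate of convergence.

## Appendix A: Proof of Lemma 1

Here and below we use the martingale convergence theorem [14]: martingales bounded in $L^2$, and nonnegative supermartingales, converge almost surely.

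Dividing $U$ and $G_n$ by a positive constant and multiplying $\gamma_n$ by it changes neither the recursion nor the hypotheses. So we may assume that $\nabla U$ is $\frac12$-Lipschitz. We also normalize $\min_{\mathcal C}U=0$, so that $U$ vanishes only at $x^*$.

*1) The Lyapunov function.* For $x\in\mathcal C$, let
$$V(x)=\min_{y\in\mathcal C}\Big\{U(y)+\tfrac12\|x-y\|^2\Big\}.$$
Then $V\ge0$, with equality exactly at $x^*$. A minimizer $y$ satisfies
$$\langle\nabla U(y)+y-x,\;y'-y\rangle\ge0\quad\text{for all }y'\in\mathcal C.\tag{7}$$
If $y'$ is a minimizer for $x'$, adding the two instances of (7) gives
$$\|y-y'\|^2\le\tfrac12\|y-y'\|^2+\|x-x'\|\,\|y-y'\|.$$
So the minimizer $y(x)$ is unique and Lipschitz. Hence $V$ is continuous, and $w(x):=x-y(x)$ is bounded and Lipschitz.

Taking $y'=x$ in (7) gives $\langle\nabla U(y(x)),w(x)\rangle\ge\|w(x)\|^2$, and therefore
$$D(x):=\langle\nabla U(x),w(x)\rangle\ge\tfrac12\|w(x)\|^2.\tag{8}$$
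If $w(x)=0$, then (7) says that $x$ is stationary. Thus $D$ is continuous, nonnegative, and positive away from $x^*$.

*2) One step.* Write $w_n=w(x_n)$, and use $y(x_n)$ as a trial point in $V(x_{n+1})$. Projection onto $\mathcal C$ does not increase the distance to $y(x_n)$, so
$$V(x_{n+1})\le U(y(x_n))+\tfrac12\|w_n+\gamma_nG_n\|^2=V(x_n)+\gamma_n\langle w_n,G_n\rangle+\tfrac12\gamma_n^2\|G_n\|^2.\tag{9}$$

Fix $\delta>0$. By compactness, there is $\eta>0$ with $D\ge2\eta$ on $\{V\ge\delta\}$. Since $w$ is bounded, (6) gives an $m$ such that, almost surely for all large $n$,
$$\langle w_n,\mathbb E[G_n|\mathcal G_{n-m}]\rangle\le-D(x_n)+\eta.$$
Put $M_n=G_n-\mathbb E[G_n|\mathcal G_{n-m}]$. For those $n$, (9) yields
$$V(x_{n+1})\le V(x_n)-\gamma_n(D(x_n)-\eta)+\xi_n,\tag{10}$$
where
$$\xi_n=\gamma_n\langle w_{n-m},M_n\rangle+\gamma_n\langle w_n-w_{n-m},M_n\rangle+\tfrac12\gamma_n^2\|G_n\|^2.$$

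*3) The series $\sum\xi_n$ converges almost surely.* By (5) and $\mathbb E\|M_n\|^2\le\mathbb E\|G_n\|^2$, the sequences $\gamma_nG_n$ and $\gamma_nM_n$ are almost surely square summable. This settles the third term.

Since $\|x_{n+1}-x_n\|\le\gamma_n\|G_n\|$ and $w$ is Lipschitz, $w_n-w_{n-m}$ is square summable too. The Cauchy–Schwarz inequality settles the second term.

The first term is $\mathcal G_{n+1}$-measurable and has mean zero given $\mathcal G_{n-m}$. Along each residue class of $n$ modulo $m+1$, its partial sums therefore form a martingale. These martingales are bounded in $L^2$ by (5), so they converge.

*4) Completing the proof.* Fix a sample path on which the above holds, and let $u_n=V(x_n)+\sum_{j\ge n}\xi_j$. Then $u_n-V(x_n)\to0$, and (10) reads
$$u_{n+1}\le u_n-\gamma_n(D(x_n)-\eta).$$
For all large $n$ there are two cases:

- If $u_n\ge2\delta$, then $V(x_n)\ge\delta$, so $u_{n+1}\le u_n-\eta\gamma_n$.
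- If $u_n<2\delta$, then $u_{n+1}\le2\delta+\eta\gamma_n\le3\delta$.

The first case cannot persist forever, because $\sum\gamma_n=\infty$. Once the second case occurs, the two bounds keep $u_n\le3\delta$. Hence $\limsup V(x_n)\le3\delta$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ gives $V(x_n)\to0$ almost surely, and compactness gives $x_n\to x^*$. ∎

## Appendix B: Proof of Lemma 2

*1) A frozen multiplier.* By continuity and compactness, all entries of $P_\lambda^N$ are at least some $\alpha>0$, uniformly in $\lambda\in[0,A_0]$. Subtracting $\alpha$ from every entry does not change the action on row vectors of sum zero. It leaves a nonnegative matrix with row sums $1-2^N\alpha<1$. So $P_\lambda^N$ contracts the $\ell_1$ distance between distributions by that factor. Hence there is an $m$ with
$$\|\sigma P_\lambda^m-\pi_\lambda\|_1\le\varepsilon\quad\text{for all distributions }\sigma\text{ and all }\lambda\in[0,A_0].\tag{11}$$

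*2) The cost of freezing.* For $s\ge r$, let $\sigma_s$ be the law of $B(s)$ given $\mathcal F_r$. Since $\lambda(r)$ is $\mathcal F_r$-measurable, for $s>r$ we have
$$\sigma_s-\sigma_{s-1}P_{\lambda(r)}=\mathbb E\big[(P_{h^{(s)}}-P_{\lambda(r)})(B(s-1),\cdot)\,\big|\,\mathcal F_r\big].$$
Stochastic matrices do not increase $\ell_1$ norms. Telescoping over $s=r+1,\dots,r+m$ and using (11), we get
$$\|\sigma_{r+m}-\pi_{\lambda(r)}\|_1\le\varepsilon+\mathbb E[\rho_r|\mathcal F_r],\qquad\rho_r=\sum_{s=r+1}^{r+m}\max_B\big\|(P_{h^{(s)}}-P_{\lambda(r)})(B,\cdot)\big\|_1.$$

Now $0\le\rho_r\le2m$. Also $\rho_r\to0$ almost surely, because $f^{(t)}\to f^*$, $\lambda(t+1)-\lambda(t)\to0$, and $P_h$ is uniformly continuous on bounded sets of energies.

Thus $\mathbb E[\sup_{j\ge r}\rho_j\,|\,\mathcal F_r]$ is a nonnegative supermartingale whose mean tends to zero. It converges almost surely, and its limit is zero by Fatou's lemma. So $\mathbb E[\rho_r|\mathcal F_r]\to0$ almost surely. Finally $\pi_{\lambda(r+m)}-\pi_{\lambda(r)}\to0$, and the lemma follows with $t=r+m$. ∎

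## Appendix C: Proof of Theorem 1

*1) Convergence of $\theta(t)$.* Take $U=-g$ on $\Theta$. If $\theta$ is stationary, then $[\theta+\delta\nabla g(\theta)]_\Theta=\theta$ for every $\delta>0$. So $\theta$ is an equilibrium of the equation in Assumption 2, and global stability forces $\theta=\theta^*$.

The inequality $\log u\le u-1$ gives
$$g(\theta)-g(\theta_0)\le\mathbb E\,\frac{p(Z|\theta)}{p(Z|\theta_0)}-1\le0.$$
Thus $\theta_0$ minimizes $U$, and the only stationary point is $\theta^*=\theta_0$.

Let $\mathcal G_n=\mathcal F_{t_n}$, $\gamma_n=c(n)$ and $G_n=\Delta_n(\ell_n^+-\ell_n^-)/(2d(n))$. Assumption 4(b) gives $\mathbb E\|G_n\|^2=O(d(n)^{-2})$, so (5) follows from (4). Average first over $Z(t_n)$. Since $\nabla g$ is Lipschitz,
$$\mathbb E[G_n|\mathcal G_n,\Delta_n]=\frac{g(\theta_n+d(n)\Delta_n)-g(\theta_n-d(n)\Delta_n)}{2d(n)}\,\Delta_n=\Delta_n\Delta_n^{\mathsf T}\nabla g(\theta_n)+O(d(n)),$$
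with a deterministic constant. As $\mathbb E\,\Delta_n\Delta_n^{\mathsf T}=I$, condition (6) holds with $m=0$. Lemma 1 gives $\theta(t)\to\theta^*$ almost surely.

*2) Convergence of $f^{(t)}(B)$.* Take $U(x)=\frac12(x-f^*(B))^2$ on $[0,A_0]$, whose only stationary point is $f^*(B)$. Keep the same filtration, and let $\gamma_n=a(n)$ and $G_n=Y_B(\theta_n,Z(t_n))-f_n(B)$. Then (5) follows from (4) and Assumption 4(b). By Step 1 and Assumption 1,
$$\mathbb E[G_n|\mathcal G_n]+U'(f_n(B))=f_{\theta_n}(B)-f^*(B)\to0\quad\text{a.s.}$$
Lemma 1 gives $f^{(t)}(B)\to f^*(B)$ almost surely.

*3) Convergence of $\lambda(t)$.* Take $U(\lambda)=\bar N\lambda+\beta^{-1}\log\sum_Be^{-\beta h_\lambda(B)}$ on $[0,A_0]$. Differentiating the finite sum gives
$$U'(\lambda)=\bar N-\mathbb E_{\pi_\lambda}\|B\|_1,\qquad U''(\lambda)=\beta\operatorname{Var}_{\pi_\lambda}\|B\|_1\in(0,\beta N^2].$$
(This variance calculation also underlies [1, Lemma 2].) So $U$ is strictly convex with a Lipschitz derivative, and Assumption 3 says that its only stationary point is $\lambda^*$.

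Let $\mathcal G_t=\mathcal F_t$, $\gamma_t=b(t)$ and $G_t=\|B(t)\|_1-\bar N$. Since $G_t$ is bounded, (5) holds. Moreover,
$$\big|\mathbb E[G_t|\mathcal F_{t-m}]+U'(\lambda(t))\big|\le N\,\big\|\mathbb P(B(t)=\cdot\,|\mathcal F_{t-m})-\pi_{\lambda(t)}\big\|_1.$$
Hence Step 2 and Lemma 2 give (6). Lemma 1 gives $\lambda(t)\to\lambda^*$ almost surely.

*4) The limiting distribution.* By Step 3, we may replace $\pi_{\lambda(t)}$ by $\pi_{\lambda^*}$ in Lemma 2. The distance there is at most $2$, so taking expectations and using the reverse Fatou lemma gives
$$\limsup_{t\to\infty}\|\mathbb P(B(t)=\cdot)-\pi_{\lambda^*}\|_1\le\varepsilon.$$
Likewise, the product of the last $m$ matrices in $\sigma P_{h^{(0)}}\cdots P_{h^{(t)}}$ tends to $P_{\lambda^*}^m$ almost surely, so (11) gives the same bound for that vector. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

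Step 1 of Appendix C is unchanged, so $\theta(t)\to\theta^*=\theta_0$ almost surely.

The coefficients of a quadratic polynomial are linear combinations of its values at finitely many fixed points. By Assumption 5, the coefficients of $F_B(\cdot,\theta)$ are therefore continuous in $\theta$. Similarly, $\mathbb E\,Y_B(K,\theta,Z)^2$ is bounded for $\theta\in\Theta$ and bounded $K$.

*1) The unprojected average.* Fix $B$. Let $\phi_n=F_B(K_B^{(t_n)},\theta_n)$, which is bounded, and let $M_n=Y_B(K_B^{(t_n)},\theta_n,Z(t_n))-\phi_n$. The $M_n$ are martingale differences with bounded variance, so $r_n=\sum_{j\ge n}a(j)M_j\to0$ almost surely.

The sequence $u_n=f_n(B)+r_n$ satisfies
$$u_{n+1}=(1-a(n))u_n+a(n)(\phi_n+r_n).$$
For large $n$ this is a convex combination, and the weight of any initial segment vanishes because $\sum a(n)=\infty$. Hence, almost surely,
$$\liminf\phi_n\le\liminf f_n(B)\le\limsup f_n(B)\le\limsup\phi_n.\tag{12}$$
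In particular, the energies $h^{(t)}$ are almost surely bounded.

*2) Every gain is updated infinitely often.* We use Lévy's conditional Borel–Cantelli lemma [14]: almost surely, events $E_t\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum_t\mathbb P(E_t|\mathcal F_t)=\infty$.

Let $B$ and $B'$ differ in at most one coordinate. By Step 1, $\inf_tP_{h^{(t)}}(B,B')>0$ almost surely. So if $(B(t),t\bmod T)$ equals $(B,i)$ infinitely often, it also equals $(B',(i+1)\bmod T)$ infinitely often. Some pair recurs infinitely often, and every pair can be reached from it by such steps. Hence all pairs recur infinitely often.

*3) Convergence of the gains.* Let $\tau_n$ be the $n$-th learning slot with $B(t)=B$. Let $\mathcal G_n$ be the history just after $B(\tau_n)$ is drawn. The observation and the signs of that slot are independent of $\mathcal G_n$.

Take $\gamma_n=b(n)$ and $G_n=-\Gamma(Y^+-Y^-)/(2d(n))$. Then $\mathbb E\|G_n\|^2=O(d(n)^{-2})$, so (5) holds. Central differences are exact for quadratics, so
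$$\mathbb E[G_n|\mathcal G_n]=-\nabla_KF_B\big(K_B^{(\tau_n)},\theta(\tau_n)\big).$$
Since $\theta(\tau_n)\to\theta^*$, condition (6) holds with $m=0$ for $U=F_B(\cdot,\theta^*)$.

This $U$ is convex, and its global minimizer $K_B^*$ lies in the projection box. Every stationary point in the box is therefore a global minimizer, hence an equilibrium, hence equal to $K_B^*$. Lemma 1 gives $K_B^{(t)}\to K_B^*$ almost surely.

Now (12) gives $f^{(t)}\to f^*$ almost surely, and Steps 3 and 4 of Appendix C apply unchanged. ∎

## Appendix E: On the Assumptions

This appendix is not used in the proofs above.

*1) Continuity of $f_\theta(B)$.* Suppose that the noise covariances are nonsingular, that $p_\theta$ is continuous in the quadratic Wasserstein metric, that $\mu_2$ is continuous in $\theta$, and that $\sup_\theta\mathbb E\,Y_B(\theta,Z)^2<\infty$. Let $\varphi(z_B|x)$ be the Gaussian observation density, with $\varphi=1$ when $B=0$. Bayes' formula gives
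$$Y_B(\theta,z)=\frac{\int\|x-\mu_2(B;z_B;\theta)\|^2\,\varphi(z_B|x)\,p_\theta(dx)}{\int\varphi(z_B|x)\,p_\theta(dx)}.$$
The function $\varphi(z_B|\cdot)$ is positive, bounded and continuous. After the square is expanded, each integrand is continuous with at most quadratic growth. Hence $Y_B(\cdot,z)$ is continuous. The moment bound gives uniform integrability, so $f_\theta(B)$ is continuous.

*2) Gaussian models.* Let $p_\theta$ be Gaussian, with mean and covariance continuous in $\theta\in\mathbb R^d$. Let the noise be nonsingular, and let $\mu_2$ be the conditional mean. Then $Y_B$ is continuous in $\theta$ and independent of $z$. Also $\log p(z|\theta)$ is quadratic in $z$ with locally bounded coefficients. So Assumption 4(b) holds. This covers the i.i.d. numerical example of [1].

*3) Some moment condition is necessary.* Take $N=1$, $\bar N=\frac12$, $\Theta=[-1,1]$, $\theta_0=0$ and any $A_0>2+\sqrt5$. With independent standard normal $W_1,W_2,W_3$, let $p_\theta$ be the law of
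$$X=\big(W_1,\ e^{W_1^2/5}W_2,\ \theta+W_3\big).$$
The sensor observes $(\zeta,\zeta')$, equal to $(X_1,X_3)$ plus standard Gaussian noise.

The conditional mean $\mu_2$ is $(\zeta/2,\,0,\,(\zeta'+\theta)/2)$ for $B=1$, and $(0,0,\theta)$ for $B=0$. It is Lipschitz in $\theta$. So is $p_\theta$, whether measured pointwise, in total variation or in the Wasserstein metric. Gaussian integration gives
$$g(\theta)=\text{const}-\frac{\theta^2}{4},\qquad Y_1=1+\sqrt{5/3}\;e^{\zeta^2/6},\qquad f_\theta(0)=2+\sqrt5,\qquad f_\theta(1)=1+\sqrt5.$$
All the assumptions listed in [1] hold, with $\theta^*=0$ and with multiplier $1$ for every $\theta$.

Use the step sizes of the numerical section of [1], where $a(n)=n^{-3/5}$. Since $\zeta\sim\mathcal N(0,2)$ and $\frac5{18}>\frac14$, we have $\mathbb E\,Y_1^{5/3}=\infty$. Thus $\sum_n\mathbb P(a(n)Y_1>A_0)=\infty$. The successive samples of $Y_1$ are independent, so the second Borel–Cantelli lemma and (3) show that, almost surely, $f_n(1)=A_0$ infinitely often. Hence $f_n(1)$ does not converge to $f^*(1)$.
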